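\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Dynamic Regret Bound for Distributed Online
Optimization with an Aggregative Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li, Yi, and Xie that bounds the dynamic regret of online distributed gradient tracking (O-DGT) by $O(\sqrt T)$ plus a path variation and a gradient variation. Along any sequence of decisions, the accumulated error of the agents' gradient estimates is at most affine in the distance that the decisions travel. The projection step contributes a negative term that is quadratic in the length of each move, so completing a square proves the theorem. The argument needs no bound on the trackers, no bound on individual moves, and no estimate of squared tracking errors, and it quotes no consensus theorem. It covers all nonincreasing stepsizes, as well as quadratic losses that the original hypotheses exclude. An extension to stochastic gradients is also proved.
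\end{abstract}

\section{Introduction}

In online optimization, each decision is made before the loss that evaluates it is known. In the distributed version, the decision and the loss are divided among agents who communicate only with their neighbors. An agent's loss often depends on a statistic of the whole group. Robots guarding a target, for instance, care both about their own positions and about the center of their formation. Such a statistic is called an aggregative variable, and no single agent can observe it.

Li, Yi, and Xie \cite{LYX} proposed the O-DGT algorithm for this problem and bounded its dynamic regret for convex losses over time-varying directed graphs. The algorithm contains a feedback loop: the decisions drive a tracker of the aggregate, this tracker drives a tracker of a gradient, and both drive the decisions. The purpose of this paper is to show that the regret can be bounded without first proving that the loop is stable.

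\subsection{Related Works}

Dynamic regret bounds for projected gradient descent go back to Zinkevich \cite{Zin}. Inexact gradients are treated in \cite{ASD}, online gradient tracking with a common decision variable in \cite{ZRTZ}, and the wider multi-agent theory in \cite{YPS}. Static aggregative optimization was introduced in \cite{LXH}. An online variant with changing constraints is analyzed in \cite{CCN}, for a modified algorithm, under strong convexity and on a fixed undirected graph.

The closest work is \cite{LYX} itself, which contains the only proof of its Theorem~1 that we know.\footnote{Statement numbers for \cite{LYX} and \cite{NOOT} refer to the arXiv versions.} That proof imports a perturbed consensus estimate, uses it to bound the gradient tracker uniformly, and deduces that the $t$-th move has length $O(\alpha_t)$, where $\alpha_t$ is the stepsize (Lemma~2 there). It then returns to the trackers and derives four cumulative estimates, two for the errors and two for their squares (Lemma~3 there). A regret computation follows.

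The ingredients used below have well-known sources. Inequality (\ref{proj}) is the Euclidean three-point inequality \cite{CT}, and the telescoping step is from \cite{Zin}. Canceling error terms against the negative part of (\ref{proj}) is familiar from optimistic online learning \cite{RS,SALS}, and charging for movement is the subject of smoothed online learning \cite{ZJLY}. Tracking errors are bounded by increments of the iterates in, e.g., \cite{NOS}. The mixing argument in Lemma~\ref{l1} is Doeblin's; compare \cite{NO}. The one-step relations inside the proof of Lemma~\ref{l2} also occur in \cite{LYX}.

\subsection{Our Contributions}

We treat the tracking error as a cost of movement and let the projection step pay for it. If $m_t$ is the length of the $t$-th move, then all dependence of the regret bound on the moves is collected in terms of the form
\begin{align}
Mm_t-\frac{m_t^2}{2\alpha_t}\le\frac{M^2}{2}\alpha_t, \label{square}
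\end{align}
where $M$ is a constant. This inequality holds for every value of $m_t$, so $m_t$ never has to be estimated. Consequently, Lemma~2 of \cite{LYX} and both squared estimates of its Lemma~3 drop out. The network analysis that remains does not involve the stepsizes or the rule for updating decisions. Appendix~A gives the whole proof, including the mixing of the network.

The result is one explicit inequality that contains Theorems~1 and~2 of \cite{LYX}. Since the gradient tracker is never bounded, the inequality also applies to losses whose gradients are unbounded in the aggregate. As a supplement, Appendix~B proves the stochastic counterpart under an explicit noise model.

{\em Notations:} $[N]=\{1,\ldots,N\}$, $col(\cdot)$ stacks vectors, $\mathbf 1$ is the all-ones vector, and $\otimes$ is the Kronecker product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A sum $\sum_t$ without limits runs over $t\in[T]$.

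\section{Preliminaries}

Let $P_X$ be the projection onto a closed convex set $X$. For $x,u\in X$, $\alpha>0$, and $x^+=P_X(x-\alpha h)$, the optimality condition $\langle x-\alpha h-x^+,u-x^+\rangle\le0$ can be rewritten as
\begin{align}
2\alpha\langle h,x^+-u\rangle\le\|x-u\|^2-\|x^+-u\|^2-\|x^+-x\|^2. \label{proj}
\end{align}

\subsection{Problem Formulation}

In round $t$, agent $i\in[N]$ chooses $x_{i,t}\in X_i\subseteq\mathbb R^{n_i}$ and then learns its differentiable local loss $f_{i,t}$. On $X=\prod_iX_i$, the global loss is
\begin{align*}
f_t(x)=\sum_{i=1}^Nf_{i,t}(x_i,\nu(x)),\qquad \nu(x)=\frac1N\sum_{i=1}^N\psi_i(x_i),
\end{align*}
where each $\psi_i:X_i\to\mathbb R^d$ is differentiable. Fix a minimizer $x_t^*$ of $f_t$ over $X$. The dynamic regret of the decisions $x_t=col(x_{1,t},\ldots,x_{N,t})$ is
\begin{align*}
\mathcal R_T=\sum_t\big(f_t(x_t)-f_t(x_t^*)\big).
\end{align*}

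For $z=col(z_1,\ldots,z_N)\in\mathbb R^{Nd}$ and $k=1,2$, let $\nabla_kf_t(x,z)$ stack the gradients $\nabla_kf_{i,t}(x_i,z_i)$ with respect to the $k$-th argument. Let $\psi(x)$ stack the $\psi_i(x_i)$, and let $\nabla\psi(x)$ be block diagonal with blocks $\nabla\psi_i(x_i)\in\mathbb R^{n_i\times d}$. Assumptions~\ref{a1} and~\ref{a2} are those of \cite{LYX}.

\begin{assumption}\label{a1}
For all $t\ge0$, $i\in[N]$, $x,x'\in X$, $z,z'\in\mathbb R^{Nd}$, and $k=1,2$:
\begin{enumerate}
\item $X_i$ is nonempty, convex, and compact, and $\|x_i\|\le B$;
\item $f_t$ is convex;
\item $\|\nabla_kf_t(x,z)-\nabla_kf_t(x',z')\|\le L_1(\|x-x'\|+\|z-z'\|)$;
\item $\|\nabla_kf_t(x,z)\|\le G$ and $\|\nabla\psi_i(x_i)\|\le G$;
\item $\nabla\psi_i$ is $L_2$-Lipschitz.
\end{enumerate}
\end{assumption}

The last item is used only for stochastic gradients. Let $D\le2\sqrt NB$ be the diameter of $X$. Define the orthogonal projections $J=\frac1N\mathbf 1\mathbf 1^\top\otimes I_d$ and $\Pi=I-J$. By the chain rule,
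\begin{align}
\nabla f_t(x)=\nabla_1f_t(x,J\psi(x))+\nabla\psi(x)\,J\,\nabla_2f_t(x,J\psi(x)). \label{chain}
\end{align}
Hence $\|\nabla f_t\|\le H:=G(1+G)$ on $X$. Note also that $\psi$ is $G$-Lipschitz on $X$.

\subsection{Graph Theory}

Communication in round $t$ is described by a nonnegative matrix $A_t=(a_{ij,t})\in\mathbb R^{N\times N}$. Its graph has an edge from $j$ to $i$ when $a_{ij,t}>0$.

\begin{assumption}\label{a2}
There are an integer $Q\ge1$ and a number $a\in(0,1)$ such that:
\begin{enumerate}
\item the union of any $Q$ consecutive graphs is strongly connected;
\item every $A_t$ is doubly stochastic;
\item all diagonal entries and all nonzero entries of every $A_t$ are at least $a$.
\end{enumerate}
\end{assumption}

Put $\mathcal A_t=A_t\otimes I_d$. Double stochasticity gives $\|\mathcal A_t\|\le1$ and $\mathcal A_tJ=J\mathcal A_t=J$, so $\mathcal A_t$ commutes with $\Pi$. Write $\Phi_{t,s}=\mathcal A_{t-1}\cdots\mathcal A_s$, with $\Phi_{s,s}=I$. The network enters our bounds through the number
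\begin{align*}
\kappa=\sup_{s\ge0}\ \sum_{t=s}^\infty\|\Phi_{t,s}\Pi\|,
\end{align*}
which is shown to be finite in Lemma~\ref{l1}.

\section{Main Results}

True gradients are considered first, and stochastic gradients afterwards.

\subsection{The Case with True Gradients}

The two averages in (\ref{chain}) are not available locally. O-DGT replaces them by trackers $\nu_t,y_t\in\mathbb R^{Nd}$, whose $i$-th blocks are held by agent $i$.

\begin{algorithm}[H]
\caption{O-DGT \cite{LYX}, in stacked form, with $g_t:=\nabla_2f_t(x_t,\nu_t)$}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $x_0\in X$, $\nu_0=\psi(x_0)$, $y_0=g_0$.
\STATE \textbf{Iterations:} for $t\ge0$, with $h_t:=\nabla_1f_t(x_t,\nu_t)+\nabla\psi(x_t)y_t$,
\begin{subequations}
\begin{align}
x_{t+1}&=P_X(x_t-\alpha_th_t), \label{ux}\\
\nu_{t+1}&=\mathcal A_t\nu_t+\psi(x_{t+1})-\psi(x_t), \label{un}\\
y_{t+1}&=\mathcal A_ty_t+g_{t+1}-g_t. \label{uy}
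\end{align}
\end{subequations}
\end{algorithmic}
\end{algorithm}

Let $\delta_t=\sum_{i=1}^N\sup_{x_i\in X_i,\,z_i\in\mathbb R^d}\|\nabla_2f_{i,t+1}(x_i,z_i)-\nabla_2f_{i,t}(x_i,z_i)\|$. The variation measures of \cite{LYX} are
\begin{align*}
V^p_{T,\alpha_t^{-1}}=\sum_t\frac{\|x_{t+1}^*-x_t^*\|}{\alpha_t},\qquad
V_T^g=\sum_t\delta_t,\qquad
V^g_{T,\alpha_t}=\sum_t\alpha_t\delta_t^2.
\end{align*}
We use the constants
\begin{align*}
c_0=\kappa L_1(1+G+2\kappa G)\|\Pi\nu_1\|+\kappa G\|\Pi y_1\|,\qquad
c_1=2\kappa GL_1(1+G+\kappa G),\qquad
M=H+Dc_1.
\end{align*}
They are bounded independently of $T$ and of the stepsizes, because $\|\nu_1\|\le\|\psi(x_0)\|+GD$ and $\|y_1\|\le3G$.

\begin{theorem}\label{t1}
Under Assumptions~\ref{a1} and~\ref{a2}, for any positive nonincreasing stepsizes and any $T\ge1$,
\begin{align}
\mathcal R_T\le\frac{D^2}{2\alpha_T}+\frac{M^2}{2}\sum_t\alpha_t+DV^p_{T,\alpha_t^{-1}}+\kappa DG\,V_T^g+Dc_0. \label{main}
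\end{align}
In particular, if $\alpha_0=1$ and $\alpha_t=1/\sqrt t$ for $t\ge1$, then
\begin{align}
\mathcal R_T=O(\sqrt T)+O(V^p_{T,\alpha_t^{-1}})+O(V_T^g). \label{rate}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~A.
\end{proof}

\begin{remark}
Theorem~1 of \cite{LYX} is (\ref{rate}) with $\max\{V_T^g,V^g_{T,\alpha_t}\}$ in place of $V_T^g$, so it follows at once. The two forms have the same order, since $\delta_t\le2NG$. Avoiding squared errors also avoids a faulty step. The proof of \cite[Lemma~3]{LYX} uses $\sum_tt\sum_{l=1}^{t-1}\eta^{t-l}\beta_{l+1}\le(1-\eta)^{-2}\sum_t\beta_t$ for $\eta\in(0,1)$, but the left side equals $T\eta$ when $\beta_T=1$ and all other $\beta_t$ vanish.
\end{remark}

\begin{remark}\label{rnet}
Let $K=N^2Q/a$ and $\alpha_t=1/\sqrt t$. Up to an additive term independent of $T$, the three coefficients in (\ref{rate}) can be taken of order $\sqrt NK^2$, $\sqrt N$, and $\sqrt NK$; see Appendix~C. Those stated in \cite[Remark~3]{LYX} have order $N^{7/2}K^2$, $\sqrt N$, and $\sqrt NK$.
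\end{remark}

The other deterministic results of \cite{LYX} follow by substitution.

\begin{corollary}
Let Assumptions~\ref{a1} and~\ref{a2} hold.
\begin{enumerate}
\item If the local losses do not depend on $t$, so that $f_t=f$, and the stepsizes are those of (\ref{rate}), then $f(\frac1T\sum_tx_t)-\min_Xf=O(1/\sqrt T)$.
\item Let $P=\sum_t\|x_{t+1}^*-x_t^*\|$ and $U\ge0$. The constant stepsize $\alpha=\sqrt{(1+P)/(T+U)}$ gives $\mathcal R_T=O\big(\sqrt{(1+P)(T+U)}+V_T^g\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For 1), take $x_t^*$ constant in (\ref{rate}) and use convexity. For 2), apply (\ref{main}), noting that $(1+P)/\alpha$ and $\alpha T$ are both at most $\sqrt{(1+P)(T+U)}$.
\end{proof}

The choice $U=\sum_t\delta_t^2\le(V_T^g)^2$ yields \cite[Theorem~2]{LYX}. The choice $U=0$ shows that the gradient variation need not be known in advance.

\subsection{The Case with Stochastic Gradients}

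Suppose now that in round $t$ the agents draw one sample of each of $\nabla_1f_t(x_t,\nu_t)$, $g_t$, and $\nabla\psi(x_t)$, and use it wherever that quantity appears in Algorithm~1. Denote the sampling errors by $\eta_t$, $\zeta_t$, and $\Xi_t$, respectively. Let $\mathcal F_t$ be the $\sigma$-field generated by the samples of earlier rounds, so that $x_t$ and $\nu_t$ are $\mathcal F_t$-measurable.

\begin{assumption}\label{a3}
The initial point, losses, minimizers, and matrices $A_t$ are deterministic. Moreover, $\mathbb E[\eta_t|\mathcal F_t]=0$, $\mathbb E[\zeta_t|\mathcal F_t]=0$, and $\mathbb E[\Xi_t|\mathcal F_t,\zeta_t]=0$. Under the same conditioning, the squared norm of each error has mean at most $\sigma^2$.
\end{assumption}

\begin{theorem}\label{t2}
Under Assumptions~\ref{a1}--\ref{a3}, with $\alpha_0=1$ and $\alpha_t=1/\sqrt t$, the bound (\ref{rate}) holds for $\mathbb E(\mathcal R_T)$.
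\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

\begin{remark}
This is the conclusion of \cite[Theorem~3]{LYX}, but Assumption~\ref{a3} is stronger than the noise condition written there, which conditions each sample only on the current point. Some restriction on correlations is necessary. Take $N=1$, $X=[-1,1]$, $\psi=0$, $f_{1,t}(x,\nu)=x$, $\eta_t=0$, $\Xi_t=\varepsilon_t$, and $\zeta_t=-2\varepsilon_t$, with independent uniform signs $\varepsilon_t$. Every sample is unbiased and all variations vanish. Yet $h_t=1-2\varepsilon_t^2=-1$, so $x_t\to1$ and the regret is linear.
\end{remark}

\section{An Example}

The proof of (\ref{main}) uses Assumption~\ref{a1}.4 only through $\|\nabla\psi\|\le G$ and $\|\nabla f_t\|\le H$ on $X$. To see what this allows, let $\psi_i$ be the identity and
\begin{align*}
f_{i,t}(x_i,\nu)=\|x_i-z_i(t)\|^2+\|\nu-z_0(t)\|^2,
\end{align*}
where the intruders $z_i(t)$ and the target $z_0(t)$ have norm at most $B$. Here $\nabla_2f_{i,t}$ is unbounded in $\nu$, so Assumption~\ref{a1}.4 fails. Nevertheless, (\ref{main}) holds with $G=1$, $L_1=2$, $H=8\sqrt NB$, and $V_T^g=2N\sum_t\|z_0(t+1)-z_0(t)\|$.

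\section{Conclusion}

The regret bound for O-DGT follows from two facts: tracking errors cost an amount linear in the movement of the decisions, and the projection step returns an amount quadratic in it. Neither fact depends on the other. It would be interesting to know whether the same separation simplifies the analysis over unbalanced graphs.

\section*{Appendix}

Throughout, $m_t=\|x_{t+1}-x_t\|$ is the length of a move and $e_t=h_t-\nabla f_t(x_t)$ is the gradient error.

\subsection*{A. Proof of Theorem \ref{t1}}

Two lemmas come first. Neither uses the decision update (\ref{ux}).

\begin{lemma}\label{l1}
Under Assumption~\ref{a2}, $\kappa<\infty$. Moreover, if $z_{t+1}=\mathcal A_tz_t+\epsilon_t$ for $t\ge1$, then
\begin{align}
\sum_t\|\Pi z_t\|\le\kappa\Big(\|\Pi z_1\|+\sum_t\|\epsilon_t\|\Big). \label{gain}
\end{align}
\end{lemma}
\begin{proof}
Follow the support of one column of $A_{t-1}\cdots A_s$ as $t$ increases. It never shrinks, because the diagonals are positive. Until it equals $[N]$, it grows at least once in every $Q$ rounds, because some edge leaves it. Thus a product $W$ of $\ell=NQ$ consecutive matrices has all entries positive, and hence at least $\theta=a^\ell$. The matrix $W-\frac\theta N\mathbf 1\mathbf 1^\top$ is $1-\theta$ times a doubly stochastic matrix, and it agrees with $W$ on vectors with zero sum. Therefore
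\begin{align}
\|\Phi_{t,s}\Pi\|\le(1-\theta)^{\lfloor(t-s)/\ell\rfloor}, \label{mix}
\end{align}
and $\kappa\le\ell/\theta$. To obtain (\ref{gain}), take norms in $\Pi z_t=(\Phi_{t,1}\Pi)\Pi z_1+\sum_{s=1}^{t-1}\Phi_{t,s+1}\Pi\epsilon_s$ and sum over $t$.
\end{proof}

\begin{lemma}\label{l2}
Under Assumptions~\ref{a1} and~\ref{a2}, let $(x_t)$ be any sequence in $X$, and let $\nu_t$, $y_t$, and $h_t$ be computed from it as in Algorithm~1. Then
\begin{align*}
\sum_t\|e_t\|\le c_0+c_1\sum_tm_t+\kappa G\,V_T^g.
\end{align*}
\end{lemma}
\begin{proof}
Since $J\mathcal A_t=J$, induction gives $J\nu_t=J\psi(x_t)$ and $Jy_t=Jg_t$. Subtracting (\ref{chain}) from $h_t$, we get
\begin{align*}
e_t=\nabla_1f_t(x_t,\nu_t)-\nabla_1f_t(x_t,J\nu_t)
+\nabla\psi(x_t)\Big(J\big[g_t-\nabla_2f_t(x_t,J\nu_t)\big]+\Pi y_t\Big),
\end{align*}
and so
\begin{align}
\|e_t\|\le L_1(1+G)\|\Pi\nu_t\|+G\|\Pi y_t\|. \label{err}
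\end{align}
Next, $\nu_{t+1}-\nu_t=(\mathcal A_t-I)\Pi\nu_t+\psi(x_{t+1})-\psi(x_t)$ has norm at most $2\|\Pi\nu_t\|+Gm_t$. It follows that $\|g_{t+1}-g_t\|\le\delta_t+L_1(1+G)m_t+2L_1\|\Pi\nu_t\|$. Lemma~\ref{l1}, applied to (\ref{uy}) and to (\ref{un}), now gives
\begin{align*}
\sum_t\|\Pi y_t\|&\le\kappa\Big(\|\Pi y_1\|+V_T^g+L_1(1+G)\sum_tm_t+2L_1\sum_t\|\Pi\nu_t\|\Big),\\
\sum_t\|\Pi\nu_t\|&\le\kappa\Big(\|\Pi\nu_1\|+G\sum_tm_t\Big).
\end{align*}
Sum (\ref{err}) over $t$ and substitute these two bounds in turn.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $r_t=\|x_t-x_t^*\|^2$. Distances in $X$ are at most $D$, so $r_t\le D^2$ and $r_{t+1}-\|x_{t+1}-x_t^*\|^2\le2D\|x_{t+1}^*-x_t^*\|$. By convexity and (\ref{proj}),
\begin{align*}
f_t(x_t)-f_t(x_t^*)&\le\langle\nabla f_t(x_t),x_t-x_t^*\rangle\\
&=\langle\nabla f_t(x_t),x_t-x_{t+1}\rangle+\langle h_t,x_{t+1}-x_t^*\rangle+\langle e_t,x_t^*-x_{t+1}\rangle\\
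&\le Hm_t+\frac{r_t-r_{t+1}+2D\|x_{t+1}^*-x_t^*\|-m_t^2}{2\alpha_t}+\langle e_t,x_t^*-x_{t+1}\rangle.
\end{align*}
As the stepsizes are nonincreasing, $\sum_t(r_t-r_{t+1})/\alpha_t\le r_1/\alpha_1+\sum_{t=2}^Tr_t(\alpha_t^{-1}-\alpha_{t-1}^{-1})\le D^2/\alpha_T$. Hence
\begin{align}
\mathcal R_T\le\frac{D^2}{2\alpha_T}+DV^p_{T,\alpha_t^{-1}}
+\sum_t\Big(Hm_t-\frac{m_t^2}{2\alpha_t}\Big)+\sum_t\langle e_t,x_t^*-x_{t+1}\rangle. \label{ogd}
\end{align}
By Lemma~\ref{l2}, the last sum is at most $Dc_0+Dc_1\sum_tm_t+\kappa DG\,V_T^g$. The coefficient of $m_t$ thereby rises from $H$ to $M$, and (\ref{square}) gives (\ref{main}). Finally, (\ref{rate}) follows from $\sum_tt^{-1/2}\le2\sqrt T$.
\end{proof}

\subsection*{B. Proof of Theorem \ref{t2}}

Put $\Gamma_{t,t}=I$ and $\Gamma_{t,s}=\Phi_{t,s}-\Phi_{t,s+1}=(\Phi_{t,s}-\Phi_{t,s+1})\Pi$ for $s<t$. By (\ref{mix}), $\|\Gamma_{t,s}\|=O(\rho^{t-s})$ for some $\rho\in(0,1)$. Solving the noisy version of (\ref{uy}) gives
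\begin{align*}
y_t=\hat y_t+w_t,\qquad \hat y_t=\sum_{s=0}^t\Gamma_{t,s}g_s,\qquad w_t=\sum_{s=0}^t\Gamma_{t,s}\zeta_s,
\end{align*}
where $\hat y_t$ is the noiseless tracker along the realized decisions. The direction used by the algorithm is $h_t=\hat h_t+\omega_t$, with
\begin{align*}
\hat h_t=\nabla_1f_t(x_t,\nu_t)+\nabla\psi(x_t)\hat y_t,\qquad
\omega_t=\eta_t+\Xi_ty_t+\nabla\psi(x_t)w_t.
\end{align*}
Inequality (\ref{ogd}) holds for arbitrary directions. Lemma~\ref{l2} holds for arbitrary decisions, so it applies to $\hat h_t$ on every sample path. Thus $\mathcal R_T$ is at most the right side of (\ref{main}), with $\hat y_1$ in place of $y_1$ in $c_0$, plus $\sum_t\langle\omega_t,x_t^*-x_{t+1}\rangle$. It remains to show that this sum has mean $O(\sqrt T)$.

By Minkowski's inequality, $y_t$ and $w_t$ have uniformly bounded second moments. Since $y_t$ is determined by $\mathcal F_t$ and $\zeta_t$, Assumption~\ref{a3} gives the same for $\omega_t$ and $h_t$. Taking $u=x$ in (\ref{proj}) shows that $m_t\le\alpha_t\|h_t\|$. Consequently,
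\begin{align}
\big(\mathbb E\|x_t-x_s\|^2\big)^{1/2}=O\big((t-s)\alpha_s\big),\qquad 0\le s\le t. \label{drift}
\end{align}
In particular, $\mathbb E\langle\omega_t,x_t-x_{t+1}\rangle=O(\alpha_t)$.

The terms $\eta_t$ and $\Xi_ty_t$ have mean zero given $\mathcal F_t$, so they do not contribute to $\mathbb E\langle\omega_t,x_t^*-x_t\rangle$. The map $b_t(x)=\nabla\psi(x)^\top(x_t^*-x)$ is deterministic and $(G+L_2D)$-Lipschitz on $X$. Also $\mathbb E\langle\Gamma_{t,s}\zeta_s,b_t(x_s)\rangle=0$, because $x_s$ is $\mathcal F_s$-measurable. By the Cauchy--Schwarz inequality and (\ref{drift}),
\begin{align*}
\mathbb E\langle\omega_t,x_t^*-x_t\rangle
=\sum_{s=0}^t\mathbb E\langle\Gamma_{t,s}\zeta_s,b_t(x_t)-b_t(x_s)\rangle
=O\Big(\sum_{s=0}^t(t-s)\rho^{t-s}\alpha_s\Big).
\end{align*}
Summed over $t\in[T]$, both contributions are $O(\sum_{s=0}^T\alpha_s)=O(\sqrt T)$. \qed

\subsection*{C. Proof of Remark \ref{rnet}}

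This refinement is the only place where an outside result is used. By \cite[Lemmas~3 and~5]{NOOT}, Assumption~\ref{a2} implies $\|\Phi_{s+Q,s}\Pi\|^2\le1-a/(2N^2)$ for all $s$. Hence $\kappa\le4K$ and $c_1=O(K^2)$.

Let $E=\sum_t\|e_t\|$. For $t<4c_1^2$, use $m_t\le D$. For the other $t$, use $m_t\le\alpha_t\|h_t\|\le\alpha_t(H+\|e_t\|)$ and $c_1\alpha_t\le1/2$. This gives $c_1\sum_tm_t\le4c_1^3D+2c_1H\sqrt T+E/2$, so by Lemma~\ref{l2},
\begin{align*}
E\le2c_0+8c_1^3D+4c_1H\sqrt T+2\kappa G\,V_T^g.
\end{align*}
The two sums in (\ref{ogd}) are at most $H^2\sqrt T$ and $DE$. Therefore
\begin{align*}
\mathcal R_T\le\Big(\frac{D^2}{2}+H^2+4c_1DH\Big)\sqrt T+DV^p_{T,\alpha_t^{-1}}+2\kappa DG\,V_T^g+2Dc_0+8c_1^3D^2,
\end{align*}
and $D\le2\sqrt NB$ yields the stated orders. \qed

\end{document}
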